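\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\Rn}{\mathcal{R}_{\mathrm{nat}}}
\newcommand{\Rr}{\mathcal{R}_{\mathrm{rob}}}
\newcommand{\Ob}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\title{A Sharp Threshold for Training with Anti-adversaries\\ beyond Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training can give each class its own perturbation bound, and it can perturb a class in the helpful (anti-adversarial) direction. Zhou, Yang, and Wu computed the class-wise errors that this produces on two Gaussian classes when the classifier is linear. In this study, the same objective is minimized over all Borel classifiers. Exact class-wise errors are obtained in every dimension for all pairs of adversarial bounds and for an explicit range of anti-adversarial ones, with unequal variances and unequal proportions present together. A threshold that is absent from the linear theory is then identified. Let one class be helped with bound $\eps$ and the other attacked with bound $\rho\eps$. If $\rho\ge1$ and the bounds are small, then an optimal classifier has natural and robust errors that are exponentially small in the dimension $d$. If $\rho<1$, then every optimal classifier has robust error exactly $1$ on the helped class, and natural accuracy at most $(\rho+O(\eps))^d$ on it. Below the threshold, the optimal value is the Bayes risk with one class reweighted by $\rho^d$, up to a dimension-free error $O(\eps)$. Lastly, for standard deviations in the ratio $K>1$, the ratio of small adversarial bounds that balances the two classes in high dimension is determined. It grows like $2\log K$, whereas the linear theory gives $K$.
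\end{abstract}

\section{Introduction}
A classifier is commonly assessed by its natural error on clean samples and its robust error on attacked samples. Adversarial training \citep{madry} targets the latter by replacing a sample $(\bx,y)$ with the point of largest loss near $\bx$. An anti-adversary is the nearby point of smallest loss. Under the 0--1 loss, both are described by a \emph{signed} bound $\eps_y$ for class $y$ and the objective
\begin{equation}\label{obj0}
\Ob(f)=\E_{(\bx,y)}
\begin{cases}
\max_{\|\bd\|_\infty\le\eps_y}\mathbf 1\{f(\bx+\bd)\ne y\},&\eps_y\ge0,\\
\min_{\|\bd\|_\infty\le|\eps_y|}\mathbf 1\{f(\bx+\bd)\ne y\},&\eps_y<0.
\end{cases}
\end{equation}

\citet{xu} considered two Gaussian classes with different variances and showed that a common adversarial bound widens the gap between their errors. \citet{zhou} allowed the bounds to differ. Their Theorem~1 gives the two natural errors of the best linear classifier under bounds $\eps$ and $\rho\eps$, and its companions treat imbalanced classes and anti-adversaries. In these results the errors move continuously with $\rho$, so $\rho$ can be used to tune fairness.

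With unequal variances, however, the Bayes classifier is not linear even without perturbations. Moreover, the method is meant for deep networks, which can represent far more than halfspaces. The difference matters most for anti-adversaries. They merely translate a halfspace, but they allow a classifier to earn full credit on a class by assigning its label to a sparse grid of points. This study therefore minimizes Eq.~\eqref{obj0} over all Borel classifiers, in the data model of \citet{zhou} and under the $\ell_\infty$ norm to which their formulas correspond.

Three contributions are made.
\begin{itemize}
\item Theorem~1 of \citet{zhou} is extended from linear to arbitrary classifiers, with imbalance and signed bounds included (Theorem~\ref{t1}). Linear classifiers are shown to lose an exponential factor, and they prescribe too large a bound for the hard class (Corollaries~\ref{c1} and~\ref{c2}).
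\item The combination of adversaries and anti-adversaries is shown to have a sharp threshold at $\rho=1$. Below it, every optimal classifier fails on the class that receives the help (Theorem~\ref{t2}).
\item Below the threshold, the optimal value is determined to within $6\eps/\sigma$, uniformly in all other parameters. The failure persists as the bounds tend to zero (Theorem~\ref{t3} and Corollary~\ref{c3}).
\end{itemize}

\section{Related Work}
\subsection{Varied Bounds and Directions}
\citet{ma} related the perturbation radius to the class-wise disparity of linear models. \citet{zhang} derived class-wise bounds that remove the bias of a linear model on imbalanced Gaussian data. Best-case perturbations were used for support vector machines by \citet{bi}, and for deep networks by \citet{dong} and \citet{zhou}. We are not aware of an earlier analysis of Eq.~\eqref{obj0} over all classifiers when one bound is negative.

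\subsection{Optimal Robust Classifiers}
\citet{bhagoji} used optimal transport to find the optimal robust classifier for balanced Gaussians with a common covariance. \citet{dobriban} treated imbalanced classes with a common covariance. \citet{pydi} solved the case of unequal variances in one dimension, and \citet{frank} studied general one-dimensional problems. Existence and regularity were examined by \citet{awasthi} and \citet{bungert}. All of these works use one nonnegative bound.

Several known ideas enter our proofs. Theorem~\ref{t1} uses the principle of \citet{huber} and \citet{hs} that a least favorable pair for one observation remains least favorable for independent observations, and its one-dimensional coupling is close to those of \citet{pydi}. The additional work there concerns negative bounds and the identification of natural errors. Theorem~\ref{t3} uses a weighted form of the contraction argument for parallel sets \citep{kneser,stacho}, and the bound on the Gaussian surface area of balls \citep{kos}. Averaging over shifts of a lattice is a standard device in covering and quantization.

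\section{Theoretical Investigation}
Three cases are analyzed according to the signs and sizes of the bounds. All proofs are given in the Appendix.

\subsection{Notation}
Let $\boldsymbol\theta=(\eta,\dots,\eta)\in\R^d$ with $\eta>0$. The two classes have laws and proportions
\begin{equation}\label{data}
P_-=\mathcal N(-\boldsymbol\theta,\sigma^2\boldsymbol I),\qquad
P_+=\mathcal N(\boldsymbol\theta,K^2\sigma^2\boldsymbol I),\qquad p_-:p_+=V:1,
\end{equation}
where $K\ge1$ and $V\ge1$. The densities of one coordinate are $\varphi_\pm$, and $\E_\pm$ denotes expectation under them. The function $\ell=\log(\varphi_+/\varphi_-)$ has constant second derivative
\[
a=(1-K^{-2})/\sigma^2 .
\]
If $K>1$, its minimizer is denoted by $x_0$.

A classifier $f$ is identified with its region $A=\{f=-1\}$, which may be any Borel set. For $t\ge0$, let
\[
A^{t}=A+[-t,t]^d,\qquad A^{-t}=\{\bx:\bx+[-t,t]^d\subseteq A\}.
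\]
These sets are analytic or co-analytic, hence Lebesgue measurable. Eq.~\eqref{obj0} becomes
\begin{equation}\label{obj}
\Ob(A)=p_-\bigl(1-P_-(A^{-\eps_-})\bigr)+p_+P_+(A^{\eps_+}).
\end{equation}
Its infimum is $\Ob^*$, and a classifier that attains it is called \emph{optimal}. The natural errors are $\Rn(f,-1)=1-P_-(A)$ and $\Rn(f,+1)=P_+(A)$. The robust errors at test radius $t$ are $\Rr^t(f,-1)=1-P_-(A^{-t})$ and $\Rr^t(f,+1)=P_+(A^t)$. The sum of the signed bounds is
\[
r=\eps_-+\eps_+ .
\]

\subsection{Case I: Bounds with a Nonnegative Sum}
For $r\ge0$, the optimal classifier adds up one score per coordinate. Put
\[
\ell_L(x)=\log\frac{\varphi_+(x-r)}{\varphi_-(x)},\qquad
\ell_R(x)=\log\frac{\varphi_+(x+r)}{\varphi_-(x)} .
\]
For $K>1$ and $r>0$, define $h$ by
\begin{equation}\label{J}
e^h=\min_{x<y}J(x,y),\qquad J(x,y)=\int_{x-r}^{y+r}\varphi_+\Big/\int_x^y\varphi_- ,
\end{equation}
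and let $(u,v)$ be the minimizing pair, which exists and is unique by Lemma~\ref{l1}. For $K>1$ and $r=0$, let $u=v=x_0$ and $h=\ell(x_0)$. These numbers do not depend on $d$ or $V$. Set $w=(v-u)/2$ and, for $t\ge-w$,
\begin{equation}\label{psi}
\psi_t(x)=\begin{cases}
\ell_L(x+t),&x<u-t,\\
h,&u-t\le x\le v+t,\\
\ell_R(x-t),&x>v+t.
\end{cases}
\end{equation}
Thus $\psi_t$ consists of two parabolic arcs joined by a flat piece. Write $\psi=\psi_0$. For $t<-w$, let $\psi_t(x)=\max_{|\delta|\le|t|}\psi(x+\delta)$. If $K=1$, we assume $r<2\eta$ and set $w=\infty$ and $\psi_t(x)=\ell_R(x-t)$. In all cases, let
\[
A_t=\Bigl\{\bx:\sum\nolimits_{i=1}^d\psi_t(x_i)\le\log V\Bigr\}.
\]

\begin{thm}\label{t1}
Consider the data in Eq.~\eqref{data} and signed bounds with $r\ge0$ (and $r<2\eta$ if $K=1$). If $\eps_-<0$, assume also that
\begin{equation}\label{cond}
\eps_+\ge|\eps_-|\exp(a\eps_-^2/2).
\end{equation}
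Then the classifier $f^*$ with region $A_{\eps_-}$ is optimal among all Borel classifiers. With independent standard normal variables $G_i$, its natural errors are
\begin{equation}\label{nat}
\begin{aligned}
\Rn(f^*,-1)&=\Pr\Bigl\{\sum\nolimits_{i=1}^d\psi_{\eps_-}(-\eta+\sigma G_i)>\log V\Bigr\},\\
\Rn(f^*,+1)&=\Pr\Bigl\{\sum\nolimits_{i=1}^d\psi_{\eps_-}(\eta+K\sigma G_i)\le\log V\Bigr\}.
\end{aligned}
\end{equation}
Its robust errors at radius $t$ are obtained by using $\psi_{\eps_--t}$ in the first line and $\psi_{\eps_-+t}$ in the second. Up to null sets, every optimal region contains $A_{\eps_-}$ if $\eps_-\ge0$, and is contained in $A_{\eps_-}$ if $\eps_+\ge0$.
\end{thm}

When both bounds are adversarial, Eq.~\eqref{nat} therefore holds for every optimal classifier. For $K>1$, the restriction $\eps_\pm<\eta$ of \citet{zhou} is not needed. For $K=1$, the score is affine and Eq.~\eqref{nat} reduces to their Theorem~2. The next corollary shows that linear classifiers are far from optimal when $K>1$. Let $\Phi$ be the standard normal distribution function.

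\begin{corollary}\label{c1}
In Theorem~\ref{t1}, let $K>1$ and $\zeta=\max\{2\eta-r,0\}/((K+1)\sigma)$. Every linear classifier $f$ has $\Ob(f)\ge p_+\Phi(-\zeta\sqrt d)$, whereas $\Ob(f^*)\le H^d$ for a constant $H<e^{-\zeta^2/2}$ that does not depend on $d$.
\end{corollary}

In particular, when $r\ge2\eta$, the objective of linear classifiers stays above $p_+/2$ while that of $f^*$ decays exponentially.

The fair choice of bounds changes as well. Let $\eps_-=\eps>0$ and $\eps_+=\rho\eps$. As $d\to\infty$, the two errors in Theorem~1 of \citet{zhou} are
\[
\Phi\bigl(-\sqrt d\,(\zeta+\eps/\sigma)+o(1)\bigr)\quad\text{and}\quad
\Phi\bigl(-\sqrt d\,(\zeta+\rho\eps/(K\sigma))+o(1)\bigr),
\]
so they have the same exponent exactly when $\rho=K$. To state the answer for optimal classifiers, let $N_s=s+(1-s)K^2$, let $s^*$ be the unique root in $(0,1)$ of
\begin{equation}\label{sstar}
\frac{K^2-1}{2N_s}-\log K=\frac{2\eta^2}{\sigma^2}\cdot\frac{K^2(1-s)^2-s^2}{N_s^2},
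\end{equation}
and put $\rho_{\mathrm{fair}}=s^*/(1-s^*)$.

\begin{corollary}\label{c2}
Let $K>1$, $\eps_-=\eps$, and $\eps_+=\rho\eps$, where $\rho\ge0$ is fixed. For every sufficiently small $\eps>0$, the limit
\[
\lim_{d\to\infty}\frac1d\log\frac{\Rn(f^*,+1)}{\Rn(f^*,-1)}
\]
is positive if $\rho<\rho_{\mathrm{fair}}$ and negative if $\rho>\rho_{\mathrm{fair}}$. Moreover, $1<\rho_{\mathrm{fair}}<K$, and $\rho_{\mathrm{fair}}\sim2\log K$ as $K\to\infty$ with $\eta/\sigma$ fixed.
\end{corollary}

The hard class should thus receive the larger bound, as \citet{zhou} proposed. The ratio that is fair for linear classifiers, however, makes the optimal classifier exponentially unfair to the easy class.

\subsection{Case II: Adversaries against Anti-adversaries}
In this case, class ``$-1$'' is perturbed anti-adversarially and class ``$+1$'' adversarially:
\begin{equation}\label{comb}
\eps_-=-\eps<0,\qquad\eps_+=\rho\eps,\qquad\rho\ge0 .
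\end{equation}
This is the setting of Corollaries~2 and~4 of \citet{zhou}. Theorem~\ref{t1} solves it exactly for $\rho\ge\exp(a\eps^2/2)$. The following theorem locates the value of $\rho$ at which the behavior changes.

\begin{thm}\label{t2}
For the data in Eq.~\eqref{data} and the bounds in Eq.~\eqref{comb}, an optimal classifier exists.
\begin{enumerate}
\item[(a)] If $\rho<1$, then for all $d$ and $\eps$, every optimal classifier $f$ satisfies
\[
\Rr^\eps(f,-1)=1,\qquad \Rn(f,-1)\ge1-(\rho e^{\kappa})^d,\qquad \Rn(f,+1)\le\rho^d,
\]
where $\kappa=8\eps\eta/(K^2\sigma^2)+4a\sigma\eps+8(a\sigma\eps)^2$.
\item[(b)] There are $\eps_0>0$ and $\beta<1$, depending only on $\eta,\sigma,K$, with the following property. If $\rho\ge1$ and $\rho\eps\le\eps_0$, then for all $d$, some optimal classifier $f$ satisfies
\[
\Rn(f,y)\le\Rr^\eps(f,y)\le2\sqrt V\beta^d\qquad(y=\pm1).
\]
\end{enumerate}
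\end{thm}

Accordingly, for small fixed $\eps$, the least robust error of class ``$-1$'' among optimal classifiers jumps from $1$ to an exponentially small value exactly at $\rho=1$. For linear classifiers, \citet{zhou} found that this error \emph{increases} with $\rho$. With the parameters of their Fig.~1 ($K=2$, $\eta=2$, $\eps=0.2$, $\sigma=1$), Eq.~\eqref{nat} applies for $\rho\ge1.016$. The robust error of class ``$-1$'' equals $1$ for all $\rho<1$, and its natural error tends to $1$ with $d$ for $\rho\le0.2$.

The word ``some'' in part (b) cannot be replaced by ``every''. Under Eq.~\eqref{comb} with $\rho>0$, a region and any countable dense subset of it have the same objective. Part (a) is not an effect of such ties, because it holds for all optimal classifiers.

\subsection{Case III: Small Bounds below the Threshold}
One might expect the failure to disappear as $\eps\to0$, since the Bayes classifier is optimal at $\eps=0$. This does not happen. Define the reweighted Bayes risk
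\[
\mathcal B(\lambda)=\min_{D}\ \bigl\{p_-(1-P_-(D))+\lambda p_+P_+(D)\bigr\}.
\]

\begin{thm}\label{t3}
For the data in Eq.~\eqref{data} and the bounds in Eq.~\eqref{comb} with $0\le\rho\le1$,
\[
\bigl|\Ob^*-\mathcal B(\rho^d)\bigr|\le6\eps/\sigma .
\]
Furthermore, every classifier $f$ satisfies
\begin{equation}\label{stab}
p_+(1-\rho^d)\,\Rn(f,+1)\le\Ob(f)-\Ob^*+6\eps/\sigma .
\end{equation}
\end{thm}

The constant does not depend on $d$, $\eta$, $K$, $V$, or $\rho$. Eq.~\eqref{stab} says that a nearly optimal classifier almost never outputs ``$-1$'' on clean samples of class ``$+1$'', however much the classes overlap. A corollary follows from Theorems~\ref{t2} and~\ref{t3}.

\begin{corollary}\label{c3}
Fix $\eta,\sigma,K,V$ and $\rho<1$, and let $\eps\to0$ in Eq.~\eqref{comb}. Then $\Rn(f,-1)\to1$ and $\Rn(f,+1)\to0$, uniformly over all dimensions and all optimal classifiers. For fixed $d$, the same limits hold for any classifiers with $\Ob(f)-\Ob^*\to0$.
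\end{corollary}

\subsection{Summarization}
The sign of $r$ separates two regimes. When the adversarial bound is at least the anti-adversarial bound and both are small, the objective has an accurate and robust minimizer. When it is smaller, a grid of isolated points collects the full reward on the helped class at a fraction $\rho^d$ of the usual cost on the attacked class, and the minimizers degenerate.

Two ranges are only partly resolved for fixed $\eps$. For $1\le\rho<\exp(a\eps^2/2)$, we have the bounds of Theorem~\ref{t2}(b) but no exact formula. For $e^{-\kappa}\le\rho<1$, the robust error of class ``$-1$'' is $1$, but the limit of its natural error as $d\to\infty$ is not determined.

\section{Conclusions}
This study removes the linearity assumption from the Gaussian analysis of varied perturbation bounds and directions. It gives exact class-wise errors, the fair ratio of small adversarial bounds, and a sharp threshold for anti-adversaries. The results concern the population 0--1 objective in Eq.~\eqref{obj0}. They do not cover noisy labels, or the CAAT algorithm of \citet{zhou}, which has further loss terms and sample-wise weights. They do show that, for an unrestricted model, the class-wise objective alone cannot be relied on once the anti-adversarial bound exceeds the adversarial one.

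\appendix
\section{Proofs for Case I}

\begin{lemma}\label{l1}
For $K>1$ and $r>0$, the minimum in Eq.~\eqref{J} is attained at a unique pair. Whenever $\psi$ is defined, it is convex, $q=e^\psi\varphi_-$ is a probability density, and an increasing bijection $T$ of $\R$ carries $q$ to $\varphi_+$ and satisfies
\[
|T(x)-x|\le r,\qquad\psi_r(T(x))=\psi(x).
\]
If $K>1$, then $\min\psi=h<0$ and $r\le w(e^{aw^2/2}-1)$.
\end{lemma}

\begin{proof}
If $K=1$ or $r=0$, take $T(x)=x+r$. Here $\min\ell<0$ for $K>1$ because the two densities differ. Now let $K>1$ and $r>0$. Then $\ell,\ell_L,\ell_R$ are strictly convex quadratics.

Extend $J$ continuously to $-\infty\le x<y\le\infty$. If $x$ and $y$ approach a common finite point, then $J\to\infty$ because $r>0$. If they approach a common infinite point, then $J\ge\inf_{[x,y]}e^\ell\to\infty$. Hence a minimum $e^h>0$ is attained at some extended pair $u<v$. The function
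\[
G(x,y)=\int_{x-r}^{y+r}\varphi_+-e^h\int_x^y\varphi_-
\]
is nonnegative for $x<y$ and vanishes at $(u,v)$. Its derivatives are
\[
\partial_xG=\varphi_-(x)\bigl(e^h-e^{\ell_L(x)}\bigr),\qquad
\partial_yG=\varphi_-(y)\bigl(e^{\ell_R(y)}-e^h\bigr).
\]
If $u$ or $v$ were infinite, moving it inward would make $G$ negative. So both are finite, and $e^h<J(-\infty,\infty)=1$. The first- and second-order conditions give
\[
\ell_L(u)=\ell_R(v)=h,\qquad \ell_L'(u)\le0\le\ell_R'(v).
\]
These determine $u$ and $v$ from $h$, and they show that $\psi$ is convex with minimum $h$.

The identity $G(u,v)=0$ says that $q$ has total mass $1$. Let $F_q$ and $F_+$ be the distribution functions of $q$ and $\varphi_+$. Then $F_q(x)=F_+(x-r)$ for $x\le u$, and $F_q(x)=F_+(x+r)$ for $x\ge v$. For $u<x<v$,
\[
F_+(x+r)-F_q(x)=G(u,x)\ge0,\qquad F_q(x)-F_+(x-r)=G(x,v)\ge0 .
\]
Thus $T=F_+^{-1}\circ F_q$ moves points by at most $r$. It equals $x-r$ to the left of $u$, equals $x+r$ to the right of $v$, and maps $[u,v]$ onto $[u-r,v+r]$. This gives $\psi_r\circ T=\psi$.

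Finally, let $c=(u+v)/2$ and
\[
g(z)=\log\varphi_+(c+(w+r)z)-\log\varphi_-(c+wz).
\]
This polynomial has degree at most two, equals $h$ at $z=\pm1$, and its coefficient of $z^2$ is at most $aw^2/2$. Hence $g\ge h-aw^2/2$ on $[-1,1]$. Changing variables in both integrals of $J(u,v)$ gives $e^h\ge(1+r/w)e^{h-aw^2/2}$, which is the last claim.
\end{proof}

Let $t\ge-w$ and $s\ge0$. The shape of $\psi_t$ shows that its minimum over $[x-s,x+s]$ is $\psi_{t+s}(x)$ and its maximum is $\psi_{t-s}(x)$. A sum of coordinate scores is optimized over a cube one coordinate at a time, so
\begin{equation}\label{shift}
(A_t)^s=A_{t+s}\qquad(t\ge-w,\ s\in\R).
\end{equation}
Below, $Q$ is the law on $\R^d$ with independent coordinates of density $q$. The map $T$ acts coordinatewise and carries $Q$ to $P_+$.

We also use a standard fact about $\Delta_A(\bx)=\inf_{\bx'\in A}\|\bx-\bx'\|_\infty$:
\begin{equation}\label{null}
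\{\Delta_A=t\}\text{ is Lebesgue null for every }t>0 .
\end{equation}
Indeed, let $\Delta_A(\bx)=t$, and let $\bx'$ be a nearest point of the closure of $A$. For $0<\lambda<1$, the open cube of radius $\lambda t$ about $\bx+\lambda(\bx'-\bx)$ lies in $\{\Delta_A<t\}$. So the level set has no density point. In particular, $A^t=\{\Delta_A\le t\}$ almost everywhere (a.e.).

\begin{proof}[Proof of Theorem~\ref{t1}]
First, $\eps_-\ge-w$. This needs proof only if $K>1$ and $\eps_-<0$. In that case Eq.~\eqref{cond} and Lemma~\ref{l1} give
\[
|\eps_-|(e^{a\eps_-^2/2}-1)\le r\le w(e^{aw^2/2}-1),
\]
and hence $|\eps_-|\le w$.

Let $A$ be any region and $B=A^{-\eps_-}$. We claim that $B^r\subseteq A^{\eps_+}$. If $\eps_-<0$, the two sets are equal. Otherwise the claim follows from $(S^{-t})^t\subseteq S$, applied with $(S,t)=(A,\eps_-)$ if $\eps_+\ge0$ and with $(S,t)=(A^{\eps_+},r)$ if $\eps_+<0$. Therefore $T(B)\subseteq A^{\eps_+}$ and $P_+(A^{\eps_+})\ge Q(B)$. It follows that
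\begin{equation}\label{low}
\Ob(A)\ge p_-+p_+\int_B\bigl(e^{\sum_i\psi(x_i)}-V\bigr)\,dP_-
\ge p_-+p_+\int_{A_0}\bigl(e^{\sum_i\psi(x_i)}-V\bigr)\,dP_- .
\end{equation}
For $A=A_{\eps_-}$, Eq.~\eqref{shift} and Lemma~\ref{l1} give $B=A_0$ and $A^{\eps_+}=A_r=T(A_0)$. Both inequalities are then equalities, so $f^*$ is optimal. The error formulas follow from Eq.~\eqref{shift}.

Now let $A$ be optimal. The convex function $\sum_i\psi(x_i)$ has a negative infimum, and $\log V\ge0$. Hence $A_0$ is a closed convex set with nonempty interior, and the integrand in Eq.~\eqref{low} vanishes only on its boundary. Equality in Eq.~\eqref{low} forces $B=A_0$ a.e.\ and $P_+(A^{\eps_+})=P_+(A_r)$. An open cube that meets $A_0$ meets it in positive measure, and so meets $B$. By Eq.~\eqref{null}, $B^t\supseteq A_t$ a.e.\ for every $t\ge0$.

If $\eps_-\ge0$, this gives $A\supseteq B^{\eps_-}\supseteq A_{\eps_-}$ a.e. Taking $t=r$ gives $A^{\eps_+}=A_r$ a.e., which is the last claim when $\eps_+=0$. If $\eps_+>0$, then $A_{\eps_-}=(A_r)^{-\eps_+}$. The cube of radius $\eps_+$ about a point of $A\setminus A_{\eps_-}$ would have positive measure outside the closed set $A_r$. This is impossible, so $A\subseteq A_{\eps_-}$.
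\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Constant classifiers have objective at least $p_+$. For $A=\{\bn\cdot\bx\le b\}$ with $\|\bn\|_2=1$, the objective is $p_-\Phi(-z_-)+p_+\Phi(-z_+)$, where
\[
\sigma z_-=b+\bn\cdot\boldsymbol\theta-\eps_-\|\bn\|_1,\qquad
K\sigma z_+=\bn\cdot\boldsymbol\theta-b-\eps_+\|\bn\|_1 .
\]
Their sum is at most $(2\eta-r)\|\bn\|_1\le(K+1)\sigma\zeta\sqrt d$. So $\min z_\pm\le\zeta\sqrt d$, which proves the lower bound.

Let $s=K/(K+1)$ and $H=\int\varphi_-^{1-s}q^s$. By Eq.~\eqref{low}, $\Ob(f^*)=\int\min(p_-\,dP_-,p_+\,dQ)\le H^d$. Put $b=-\eta+\sigma\zeta$. H\"older's inequality gives
\[
H<\Bigl(\int e^{\zeta(x-b)/\sigma}\varphi_-\Bigr)^{1-s}
\Bigl(\int e^{-\zeta(x-b)/(K\sigma)}q\Bigr)^{s},
\]
with strict inequality because $\psi$ is not affine. If $\zeta=0$, the right side is $1$. Otherwise $b=\eta-r-K\sigma\zeta$, and the first integral is $e^{-\zeta^2/2}$. Since $x\ge T(x)-r$, the second is at most $\E_+e^{-\zeta(X-r-b)/(K\sigma)}=e^{-\zeta^2/2}$.
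\end{proof}

\begin{lemma}\label{l2}
Let $M_0(s)=\int\varphi_-^{1-s}\varphi_+^s$ and $W(s)=\int|\ell'|\varphi_-^{1-s}\varphi_+^s$. As $r\to0$ and $t\to0$, uniformly for $s\in[0,1]$,
\[
\E_-e^{s\psi_t},\ \E_+e^{-(1-s)\psi_t}\to M_0(s),\qquad
\E_-\bigl[|\psi_t'|e^{s\psi_t}\bigr],\ \E_+\bigl[|\psi_t'|e^{-(1-s)\psi_t}\bigr]\to W(s).
\]
\end{lemma}

\begin{proof}
The functions $\ell_L-\ell$ and $\ell_R-\ell$ are affine with coefficients $O(r)$. Suppose $K>1$. Always $J\ge e^{\ell(x_0)}$, and testing $J$ on short fixed intervals about $x_0$ shows that $h\to\ell(x_0)$. Since $\ell_L(u)=\ell_R(v)=h$, it follows that $u,v\to x_0$.

Thus, for every $K\ge1$, we have $\psi_t\to\ell$ and $\psi_t'\to\ell'$ a.e., and $|\psi_t-\ell|+|\psi_t'|\le C(1+|x|)$ a.e.\ for small $r$ and $t$. All four integrands converge a.e., uniformly in $s$. They are bounded by a constant times $(1+|x|)e^{C|x|}(\varphi_-+\varphi_+)$, so dominated convergence applies.
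\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
Gaussian integration gives
\[
M_0(s)=K^{1-s}N_s^{-1/2}\exp\bigl(-2s(1-s)\eta^2/(\sigma^2N_s)\bigr).
\]
The function $\log M_0$ is strictly convex, and its derivative is the left side of Eq.~\eqref{sstar} minus the right side. The logarithmic mean inequalities state that
\[
K<\frac{K^2-1}{2\log K}<\frac{K^2+1}{2}.
\]
They show that the derivative is negative at $s=1/2$ and positive at $s=K/(K+1)$, where $N_s=K$. So $s^*$ is the unique minimizer of $M_0$, and $1<\rho_{\mathrm{fair}}<K$. At $s^*$, the right side of Eq.~\eqref{sstar} lies in $[0,2\eta^2/(\sigma K)^2]$. Hence $N_{s^*}\sim K^2/(2\log K)$ and $1-s^*\sim1/(2\log K)$ as $K\to\infty$.

Let $M_-(s)=\E_-e^{s\psi_\eps}$ and $M_+(s)=\E_+e^{-(1-s)\psi_\eps}$. These functions are convex. By Lemma~\ref{l2}, as $\eps\to0$, their minimizers over $\R$ tend to $s^*$ and their minima tend to $M_0(s^*)<1$. Jensen's inequality then gives $\E_-\psi_\eps<0<\E_+\psi_\eps$ for small $\eps$. The continuous function $\psi_\eps$ takes both signs, so its rate functions under the two laws are continuous at $0$. Since $(\log V)/d\to0$, Cram\'er's theorem applied to Eq.~\eqref{nat} yields
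\[
\tfrac1d\log\Rn(f^*,\pm1)\to\log\min M_\pm .
\]

It remains to compare the two minima. Lemma~\ref{l1} gives $\E_-e^{s\psi_0}=\E_+e^{-(1-s)\psi_r}$. Also $\partial_t\psi_t(x)=-|\psi_t'(x)|$ for $t>0$, apart from the breakpoints. With $r=(1+\rho)\eps$, Lemma~\ref{l2} therefore gives
\begin{align*}
M_-(s)-M_+(s)
&=-s\int_0^\eps\E_-\bigl[|\psi_t'|e^{s\psi_t}\bigr]dt
+(1-s)\int_\eps^r\E_+\bigl[|\psi_t'|e^{-(1-s)\psi_t}\bigr]dt\\
&=\eps\bigl((1-s)\rho-s\bigr)W(s)+o(\eps),
\end{align*}
uniformly in $s\in[0,1]$. If $\rho<\rho_{\mathrm{fair}}$, this is negative on a fixed neighborhood of $s^*$ for small $\eps$, so $\min M_-<\min M_+$. If $\rho>\rho_{\mathrm{fair}}$, the inequality is reversed.
\end{proof}

\section{Proofs for Case II}
Under Eq.~\eqref{comb}, $\Ob(A)=p_-(1-P_-(A^\eps))+p_+P_+(A^{\rho\eps})$. Let $\Gamma_{\bz}=\bz+2\eps\mathbb Z^d$, with $\bz$ uniform on $[0,2\eps)^d$. Let $\bZ$ be uniform on $[-1,1]^d$ and independent of $\bX_\pm\sim P_\pm$. For $0\le t\le\eps$, the cubes of radius $t$ about the points of $\Gamma_{\bz}$ overlap only in null sets. Hence every Borel set $S$ satisfies
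\begin{equation}\label{avg}
\E_{\bz}P_\pm\bigl((\Gamma_{\bz}\cap S)^t\bigr)
=\frac1{(2\eps)^d}\int_SP_\pm\bigl(\bx+[-t,t]^d\bigr)\,d\bx
=\Bigl(\frac t\eps\Bigr)^d\Pr\{\bX_\pm+t\bZ\in S\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{Existence.} If $\rho=0$, then $\Ob(\Gamma_{\bz})=0$. Let $\rho>0$. By Eq.~\eqref{null},
\[
\Ob(A)=p_-P_-(\Delta_A>\eps)+p_+P_+(\Delta_A\le\rho\eps).
\]
Take a minimizing sequence $A_n$. Distance functions are $1$-Lipschitz, so a subsequence of $\Delta_{A_n}$ converges locally uniformly, either to $\infty=\Delta_\emptyset$ or to a finite function $\Delta$. In the second case, let $A=\{\Delta=0\}$. The Lipschitz property gives $\Delta\le\Delta_A$, and limits of nearest points give $\Delta_A\le\Delta$. In both cases, Eq.~\eqref{null} and dominated convergence show that the limit set is optimal.

\emph{Part (a), robust error.} Let $A$ be optimal, and suppose that it contains a cube $\bx+[-\eps,\eps]^d$. Delete the interior of this cube. The vertices remain, and their cubes of radius $\eps$ cover $\bx+[-2\eps,2\eps]^d$, so $A^\eps$ is unchanged. The set $A^{\rho\eps}$ loses the open cube of radius $(1-\rho)\eps$ about $\bx$. This lowers the objective, a contradiction. Hence $A^{-\eps}=\emptyset$ and $\Rr^\eps(f,-1)=1$.

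\emph{Part (a), natural errors.} Let $U$ be closed. Replace $A$ near $U$ by a lattice:
\[
A'=(A\setminus U^{\rho\eps})\cup(\Gamma_{\bz}\cap U^{3\eps}).
\]
A point within $\eps$ of a deleted point lies in $U^{2\eps}$, so it is within $\eps$ of a point of $\Gamma_{\bz}\cap U^{3\eps}$. Thus $(A')^\eps\supseteq A^\eps$. On the other hand,
\[
(A')^{\rho\eps}\subseteq(A^{\rho\eps}\setminus U)\cup(\Gamma_{\bz}\cap U^{3\eps})^{\rho\eps}.
\]
Optimality of $A$ gives $P_+(A^{\rho\eps}\cap U)\le P_+((\Gamma_{\bz}\cap U^{3\eps})^{\rho\eps})$ for every $\bz$. Averaging with Eq.~\eqref{avg}, we obtain
\begin{equation}\label{dom}
P_+(A\cap U)\le\rho^dP_+(U^{4\eps})\qquad\text{for every closed }U.
\end{equation}
The choice $U=\R^d$ proves $\Rn(f,+1)\le\rho^d$.

Next, let $\Lambda(\bx)=\sum_i\ell(x_i)$, so that $dP_-=e^{-\Lambda}dP_+$. Apply Eq.~\eqref{dom} to $U=\{e^{-\Lambda}\ge\lambda\}$ and integrate over $\lambda>0$. This gives
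\[
P_-(A)\le\rho^d\int\max_{\|\bd\|_\infty\le4\eps}e^{-\Lambda(\bx+\bd)}\,dP_+(\bx)
\le\bigl(\rho\,\E_-e^{4\eps|\ell'|}\bigr)^d ,
\]
where the second step uses $\ell(x+\delta)\ge\ell(x)-|\delta||\ell'(x)|$, which holds by convexity. For a standard normal $G$,
\[
\ell'(-\eta+\sigma G)=a\sigma G+2\eta/(K^2\sigma^2),\qquad
\E e^{b|G|}=2\Phi(b)e^{b^2/2}\le e^{b+b^2/2}\quad(b\ge0).
\]
Taking $b=4a\sigma\eps$ gives $\E_-e^{4\eps|\ell'|}\le e^\kappa$, as required.

\emph{Part (b).} Here $r=(\rho-1)\eps\ge0$. We take $\eps_0<2\eta$, so that $\psi$ is defined. We first show that some optimal region contains $A_{-\eps}=(A_0)^{-\eps}$. For $K=1$, this is Theorem~\ref{t1}. Let $K>1$, and let $h'$ be the least level at which the interval $\{\psi\le h'\}$ has length at least $2\eps$. An interval of length at least $2\eps$ is a union of intervals of length $2\eps$, so
\[
\min_{|\delta|\le\eps}\psi_{-\eps}(x+\delta)=\max\{\psi(x),h'\}.
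\]
Consequently, $C=(A_{-\eps})^\eps$ satisfies
\begin{align*}
C&=\Bigl\{\sum\nolimits_i\max\{\psi(x_i),h'\}\le\log V\Bigr\}\subseteq A_0,\\
C^r&=\Bigl\{\sum\nolimits_i\max\{\psi_r(x_i),h'\}\le\log V\Bigr\}=T(C).
\end{align*}
Let $A$ be optimal and $B=A^\eps$. Then $A^{\rho\eps}=B^r\supseteq T(B)$, so $C^r\setminus B^r\subseteq T(C\setminus B)$. Since $dQ/dP_-\le V$ on $A_0$,
\begin{align*}
\Ob(A\cup A_{-\eps})-\Ob(A)&=p_+P_+(C^r\setminus B^r)-p_-P_-(C\setminus B)\\
&\le p_+Q(C\setminus B)-p_-P_-(C\setminus B)\le0 .
\end{align*}
Thus $A\cup A_{-\eps}$ is optimal.

Let $f$ be optimal with a region that contains $A_{-\eps}$. Fix $\beta\in(M_0(1/2),1)$. By Lemma~\ref{l2}, $\eps_0$ can be chosen so that $\E_-e^{\psi_{-2\eps}/2}\le\beta$ and $\E_+e^{-\psi_r/2}\le\beta$ whenever $\rho\ge1$ and $\rho\eps\le\eps_0$. Markov's inequality gives
\[
\Rr^\eps(f,-1)\le1-P_-(A_{-2\eps})\le V^{-1/2}\beta^d,\qquad P_+(A_r)\le V^{1/2}\beta^d .
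\]
Since $\rho\ge1$, $(A_{-\eps})^\eps\supseteq A_{-2\eps}$, and $(A_{-\eps})^{\rho\eps}\subseteq A_r$, we conclude that
\[
\Rr^\eps(f,+1)\le\frac{\Ob^*}{p_+}\le\frac{\Ob(A_{-\eps})}{p_+}
\le V\bigl(1-P_-(A_{-2\eps})\bigr)+P_+(A_r)\le2\sqrt V\beta^d .\qedhere
\]
\end{proof}

\section{Proofs for Case III}
\begin{proof}[Proof of Theorem~\ref{t3}]
If $\rho=0$, then $\Ob^*=\mathcal B(0)=0$ and both claims are immediate. Let $0<\rho\le1$. The two claims follow from
\begin{align}
\Ob(A)&\ge\mathcal B(\rho^d)+p_+(1-\rho^d)P_+(A)-0.3\,\eps/\sigma\quad\text{for all }A,\label{lb}\\
\Ob^*&\le\mathcal B(\rho^d)+5.6\,\eps/\sigma.\label{ub}
\end{align}
Both proofs use $d(1-\rho)\rho^d\le d(1-\rho)e^{-d(1-\rho)}\le1/e$.

\emph{Lower bound.} We may assume $A\ne\emptyset$. Let $F$ be a finite ordered subset of $A$, and let $\pi(\bx)$ be the first point of $F$ that is nearest to $\bx$ in $\ell_\infty$. Define
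\[
\tau(\bx)=\pi(\bx)+\rho(\bx-\pi(\bx)).
\]
For $\bx'\in F$,
\[
\|\tau(\bx)-\bx'\|_\infty\ge\|\bx-\bx'\|_\infty-(1-\rho)\Delta_F(\bx)\ge\rho\Delta_F(\bx),
\]
and the last inequality is strict if $\bx'$ precedes $\pi(\bx)$. Hence $\pi\circ\tau=\pi$ and $\Delta_F\circ\tau=\rho\Delta_F$. So $\tau$ is injective, and on each cell of $\pi$ it is affine with Jacobian $\rho^d$. It moves each point of $\{\Delta_F\le\eps\}$ by at most $(1-\rho)\eps$.

Let $g(\bx)$ be the minimum of the density of $P_+$ over the cube of radius $(1-\rho)\eps$ about $\bx$. Then
\[
\int g=\Bigl(2\Phi\Bigl(-\frac{(1-\rho)\eps}{K\sigma}\Bigr)\Bigr)^d
\ge1-\sqrt{2/\pi}\;d(1-\rho)\eps/\sigma .
\]
Since $\sqrt{2/\pi}/e<0.3$, a change of variables gives, for $0<t<\eps$,
\[
P_+(\rho t<\Delta_F\le\rho\eps)\ge\rho^d\int_{\{t<\Delta_F\le\eps\}}g
\ge\rho^dP_+(t<\Delta_F\le\eps)-0.3\,\eps/\sigma .
\]
Let $F$ increase to a dense subset of $A$, using Eq.~\eqref{null}, and then let $t\to0$. Adding $P_+(\Delta_A=0)$ to both sides, we find
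\[
P_+(A^{\rho\eps})\ge\rho^dP_+(A^\eps)+(1-\rho^d)P_+(\Delta_A=0)-0.3\,\eps/\sigma .
\]
Since $A\subseteq\{\Delta_A=0\}$ and $A^\eps$ is a competitor in $\mathcal B(\rho^d)$, Eq.~\eqref{lb} follows.

\emph{Upper bound.} The minimum $\mathcal B(\rho^d)$ is attained by $D=\{\Lambda\le\log(V/\rho^d)\}$. This set is empty, a halfspace, or a Euclidean ball. We construct a set $D'$ such that
\begin{equation}\label{dis}
\Pr\bigl\{\mathbf 1_{D'}(\bX+\eps\bZ)\ne\mathbf 1_D(\bX)\bigr\}\le5.5\,\eps/\sigma
\qquad\text{for }\bX=\bX_\pm .
\end{equation}
In the first two cases take $D'=D$. For a halfspace with unit normal $\bn$, the probability is at most $2\eps\,\E|\bn\cdot\bZ|/(\sqrt{2\pi}\sigma)\le\eps/\sigma$.

If $D$ has center $\boldsymbol c$ and radius $R$, let $D'$ have center $\boldsymbol c$ and squared radius $R^2+d\eps^2/3$. Put $\bY=\bX-\boldsymbol c$, $S=\|\bY\|_2$, and
\[
N=2\eps\,\bY\cdot\bZ+\eps^2\bigl(\|\bZ\|_2^2-d/3\bigr).
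\]
The indicators can differ only if $|N|\ge|S^2-R^2|\ge S|S-R|$. On the event $S^2\ge d\eps^2$,
\[
\E[N^2\mid\bY]=\tfrac43\eps^2S^2+\tfrac4{45}d\eps^4\le(1.2\,\eps S)^2 .
\]
On this event, the conditional probability that they differ is therefore at most
\[
\min\{1,(1.2\eps)^2/(S-R)^2\},
\]
a function of $S$ whose integral over $\R$ is $4.8\eps$.

The density of $S$ is at most $0.8/\sigma$. Indeed, after division by the class standard deviation, $S$ is a Poisson mixture of central chi variables. The chi density with $2x+1$ degrees of freedom has maximum $\sqrt2\,x^xe^{-x}/\Gamma(x+\frac12)$. This equals $\sqrt{2/\pi}$ at $x=0$, and it decreases in $x$ by the standard inequality $(\log\Gamma)'(x+\frac12)>\log x$.

For the remaining event, bounding the Gaussian density by its maximum gives
\[
\Pr\{S^2<d\eps^2\}\le e^{d/2}\,\E e^{-S^2/(2\eps^2)}\le(\sqrt e\,\eps/\sigma)^d .
\]
A probability with this bound is at most $\sqrt e\,\eps/\sigma$. Since $4.8\cdot0.8+\sqrt e<5.5$, Eq.~\eqref{dis} holds.

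Now use the random region $\Gamma_{\bz}\cap D'$. By Eq.~\eqref{avg},
\[
\Ob^*\le p_-\Pr\{\bX_-+\eps\bZ\notin D'\}+\rho^dp_+\Pr\{\bX_++\rho\eps\bZ\in D'\}.
\]
Conditionally on $\bZ$, the total variation distance between $\bX_++\rho\eps\bZ$ and $\bX_++\eps\bZ$ is at most $(1-\rho)\eps\|\bZ\|_2/(\sqrt{2\pi}\sigma)$. Replacing $\rho\eps\bZ$ by $\eps\bZ$ therefore changes the second term by at most
\[
\rho^d(1-\rho)\sqrt{d/(6\pi)}\;\eps/\sigma\le0.1\,\eps/\sigma .
\]
Eq.~\eqref{dis} and $p_-+\rho^dp_+\le1$ now give Eq.~\eqref{ub}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c3}]
For fixed $d$, Eq.~\eqref{stab} gives $P_+(A)\to0$. Then $P_-(A)\to0$, because $P_-$ is absolutely continuous with respect to $P_+$. This proves the second statement.

For the first, fix $\rho'\in(\rho,1)$. For small $\eps$ we have $\rho e^\kappa\le\rho'$, so Theorem~\ref{t2}(a) gives $P_\pm(A)\le(\rho')^{d_0}$ for all optimal $A$ in all dimensions $d\ge d_0$. The finitely many dimensions below $d_0$ are covered by the second statement. Letting $d_0\to\infty$ completes the proof.
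\end{proof}

\begin{thebibliography}{99}
\bibitem[Awasthi et al.(2021)]{awasthi} Awasthi, P.; Frank, N.~S.; and Mohri, M. 2021. On the existence of the adversarial Bayes classifier (extended version). arXiv:2112.01694.
\bibitem[Bhagoji et al.(2019)]{bhagoji} Bhagoji, A.~N.; Cullina, D.; and Mittal, P. 2019. Lower bounds on adversarial robustness from optimal transport. In \emph{NeurIPS}. arXiv:1909.12272.
\bibitem[Bi and Zhang(2004)]{bi} Bi, J.; and Zhang, T. 2004. Support vector classification with input data uncertainty. In \emph{NIPS}.
\bibitem[Bungert et al.(2023)]{bungert} Bungert, L.; Garc\'ia Trillos, N.; and Murray, R. 2023. The geometry of adversarial training in binary classification. \emph{Information and Inference}, 12.
\bibitem[Dobriban et al.(2020)]{dobriban} Dobriban, E.; Hassani, H.; Hong, D.; and Robey, A. 2020. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.
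\bibitem[Dong et al.(2023)]{dong} Dong, J.; Moosavi-Dezfooli, S.-M.; Lai, J.; and Xie, X. 2023. The enemy of my enemy is my friend: Exploring inverse adversaries for improving adversarial training. In \emph{CVPR}.
\bibitem[Frank(2024)]{frank} Frank, N.~S. 2024. A notion of uniqueness for the adversarial Bayes classifier. arXiv:2404.16956.
\bibitem[Huber(1965)]{huber} Huber, P.~J. 1965. A robust version of the probability ratio test. \emph{Annals of Mathematical Statistics}, 36.
\bibitem[Huber and Strassen(1973)]{hs} Huber, P.~J.; and Strassen, V. 1973. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Annals of Statistics}, 1.
\bibitem[Klivans et al.(2008)]{kos} Klivans, A.~R.; O'Donnell, R.; and Servedio, R.~A. 2008. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}.
\bibitem[Kneser(1951)]{kneser} Kneser, M. 1951. \"Uber den Rand von Parallelk\"orpern. \emph{Mathematische Nachrichten}, 5.
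\bibitem[Ma et al.(2022)]{ma} Ma, X.; Wang, Z.; and Liu, W. 2022. On the tradeoff between robustness and fairness. In \emph{NeurIPS}.
\bibitem[Madry et al.(2018)]{madry} Madry, A.; Makelov, A.; Schmidt, L.; Tsipras, D.; and Vladu, A. 2018. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}.
\bibitem[Pydi and Jog(2020)]{pydi} Pydi, M.~S.; and Jog, V. 2020. Adversarial risk via optimal transport and optimal couplings. In \emph{ICML}. arXiv:1912.02794.
\bibitem[Stach\'o(1976)]{stacho} Stach\'o, L.~L. 1976. On the volume function of parallel sets. \emph{Acta Scientiarum Mathematicarum}, 38.
\bibitem[Xu et al.(2021)]{xu} Xu, H.; Liu, X.; Li, Y.; Jain, A.~K.; and Tang, J. 2021. To be robust or to be fair: Towards fairness in adversarial training. In \emph{ICML}.
\bibitem[Zhang et al.(2026)]{zhang} Zhang, L.; Guo, Y.; Li, Y.; Shi, J.; and Liu, X. 2026. Taming the long tail: Rebalancing adversarial training via adaptive perturbation. arXiv:2605.13395.
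\bibitem[Zhou et al.(2023)]{zhou} Zhou, X.; Yang, N.; and Wu, O. 2023. Combining adversaries with anti-adversaries in training. In \emph{AAAI}. arXiv:2304.12550.
\end{thebibliography}

\end{document}
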